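# On Learning Decision Trees with Varied Leaves from Membership Queries Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty, Tamon and Wilson showed that decision trees remain exactly learnable from membership and equivalence queries when their leaves take values in a large domain. We ask how much variety among the leaf values makes the equivalence queries unnecessary.

We show that any fixed fraction of a bit per leaf is enough. Let an adversary choose a tree with $s$ leaves over $n$ variables, of any depth, and let each leaf value have min-entropy at least $\eta$ given all the others. A deterministic algorithm that asks only membership queries finds, with high probability, an equivalent *decision tree with at most $s$ leaves* in time $(ns)^{O(1+1/\eta)}$. This holds even for boolean leaves. The exponent is optimal up to a constant factor.

We also give an answer that involves no randomness. If no value labels more than $\mu$ leaves, membership queries identify the function in time $2^{O(\mu)}s\cdot\mathrm{poly}(n)$, and the exponential dependence on $\mu$ is necessary.

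## 1 Introduction

Boolean decision trees are exactly learnable from membership and equivalence queries [Bs93]. Bshouty, Tamon and Wilson [BTW98] extended this result to trees whose leaves are arbitrary constants, lattice elements or learnable functions. For constants from a bounded lattice they use $O(s^2)$ equivalence queries, where $s$ is the number of leaves. Later algorithms for non-boolean outputs also rely on equivalence queries [BBBKV00, N24].

In this line of work a large output domain is a difficulty to be overcome. It can also be a source of information. Consider a tree that reads $x_1,x_2,\ldots,x_n$ in turn and stops at the first disagreement with a secret string.

- If all the early exits have the same value, membership queries reveal nothing until the secret is guessed. About $2^n$ of them are needed.
- If all the exits have different values, the answers lead the learner down the tree one level at a time.

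We study the ground between these extremes. *How varied must the leaves be for membership queries alone to identify the tree?*

Our main result measures variety by entropy. The shape of the tree and the variables at its nodes are chosen by an adversary, and the leaf values are drawn afterwards. We call the values *$\eta$-unpredictable* if, for every leaf and conditioned on the values of all other leaves, no value has probability greater than $2^{-\eta}$. Independent uniform values from a domain of size $q$ have $\eta=\log q$. An arbitrary boolean labeling, with each value flipped independently with probability $0.01$, has $\eta>0.014$. The target is the function computed by the tree after the values are drawn.

**Theorem 1:** *There is a deterministic algorithm that is given $n$, $s$, $\eta>0$ and $0<\delta\le 1/2$, asks only membership queries, and runs in time $(ns)^{O(1)}(ns/\delta)^{O(1/\eta)}$. For every tree $T$ with at most $s$ leaves and $\eta$-unpredictable leaf values, with probability at least $1-\delta$ it outputs a decision tree that is equivalent to $T$ and has no more leaves than $T$.*

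The second result measures variety by repetition and holds for every labeling.

**Theorem 2:** *Decision trees with $s$ leaves in which no value labels more than $\mu$ leaves are exactly learnable from membership queries, given $\mu$, in deterministic time $2^{O(\mu)}s\cdot\mathrm{poly}(n)$.*

The hypothesis in theorem 2 is a decision list of terms. In both theorems the exponent has the right order.

**Theorem 3:** *Consider randomized algorithms that ask only membership queries and succeed with probability at least $1/2$. In the setting of theorem 2 they need $\Omega(2^\mu(s-\mu))$ queries. In the setting of theorem 1, for each fixed $\eta$, they need $\Omega((s/\log s)^{1+1/\eta})$ queries.*

The upper bounds carry over to the class $DT(X,Y,C)$ of [BTW98], whose trees query the variables $X$ and have leaves that are functions from $C$ over $Y$. Suppose that $X$ and $Y$ are known and that $C$ has a deterministic polynomial time learner using only membership queries. The output of that learner on $f(x,\cdot)$ is a canonical name for the leaf function at $x$, and we use this name as the leaf value.

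To our knowledge, exact learning of trees from membership queries in polynomial time was known in two cases. The first is logarithmic depth [KM93]. For depth $d$, the algorithm of [BH19] asks $\tilde O(2^{2d})+2^d\log n$ queries. The second is when the output identifies the leaf, as in the path-finding algorithm of [TZJRR16]. Trees with distinct leaf values are also studied, over finite point sets, in [BMSS26]. Distinct values are the case $\mu=1$, and they arise with high probability when $\eta$ is well above $2\log s$. Theorem 1 allows any depth, and it allows 99 percent of the leaves to share one value.

That theorem 1 returns a tree of the original size is a second contrast with the worst case. There, proper learning is NP-hard even with queries, and even if the target is given explicitly [KST23]. The algorithm of [BLQT22] takes time $\mathrm{poly}(n)\,s^{O(\log\log s)}$ to find a tree with small constant error under the uniform distribution. Earlier average-case results obtain approximations from random examples, for random trees of logarithmic depth [JS05] or for perturbed input distributions [KT08].

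The model of a worst-case structure with random labels comes from automata learning [TB73, FKRRSS97, ABDR09], and our condition on the labels is modeled on [SV86]. In an automaton over a fixed alphabet, a run of $O(\log s)$ coincidences can be crossed by exhaustive search. In a tree each step is a choice among $n$ variables, so the same search costs $n^{O(\log s)}$. Random sampling does not replace it, since a deep node has exponentially small volume.

We avoid this cost with a rule that predicts each value of a function from its lexicographically earlier values, and that errs only polynomially often on any decision tree. The first point of an unpredictable leaf has a constant chance of being an error. The errors therefore mark points close to every node, however deep. Two errors, one from each direction of the order, enclose a node in a subcube where sampling is effective.

Section 2 fixes notation and states two known results that we use. Section 3 proves theorem 2, which is the simpler of the two upper bounds. Section 4 proves theorem 1, and section 5 proves theorem 3.

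## 2 Preliminaries

### 2.1 The Learning Model

We work in Angluin's model of exact learning [A88], with a target $f:\{0,1\}^n\to C$. A *membership query* at $x$ returns $f(x)$. An *equivalence query* with hypothesis $h$ either confirms that $h=f$ or returns a *counterexample*, a point where they differ. Our algorithms have only membership queries.

Leaf values are bit strings of a common length, regarded as elements of a finite field $\mathbb F$. A field operation counts as one step. Logarithms are to base 2.

### 2.2 Function Representation

We write $x^{\oplus S}$ for $x$ with the variables in $S$ flipped, and $x^{\oplus i}$ when $S=\{i\}$. A *subcube* is the set of points obtained by fixing some variables and leaving the others free. If $K'\subseteq K$ are subcubes, the *codimension* of $K'$ in $K$ is the number of additional variables that $K'$ fixes. The point $K\circ y$ is obtained from $y$ by overwriting the variables that $K$ fixes. For $a\le b$ coordinatewise, $[a,b]$ is the subcube $\{x:a\le x\le b\}$.

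No variable is queried twice on a path of a tree. We identify each node with the subcube of points that reach it. For a subcube $K$, the tree $T_K$ is obtained from $T$ by answering all queries to variables that $K$ fixes. Its nodes are the nonempty sets $v\cap K$, where $v$ is a node of $T$. Its leaves correspond to the leaves of $T$ that meet $K$.

By averaging, the bound $2^{-\eta}$ in the definition of unpredictability also holds when we condition on only some of the other leaves. In particular, the values of $T_K$ are $\eta$-unpredictable whenever those of $T$ are.

We use the following observation twice.

**Lemma 2.1** *If $j$ subcubes do not cover a subcube $K$, then they all miss some subcube of codimension at most $j$ in $K$.*

**Proof** Take an uncovered $x\in K$. For each of the $j$ subcubes choose a variable on which $x$ violates it, and fix that variable as in $x$. ∎

We also need two published results.

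**Fact 2.2** [NN93] *In time $\mathrm{poly}(n,2^k)$ one can construct a multiset $\Omega_k\subseteq\{0,1\}^n$ such that every subcube of codimension $j\le k$ contains a fraction of $\Omega_k$ between $2^{-j-1}$ and $2^{-j+1}$.*

**Fact 2.3** [BBBKV00] *Let $F:\{0,1\}^*\to\mathbb F$ be a function whose Hankel matrix $(F(uy))_{u,y}$ has rank at most $R$. There is a deterministic algorithm that learns $F$ from membership and equivalence queries, in time polynomial in $R$ and the length of the longest counterexample. Its hypotheses are multiplicity automata with at most $R$ states.*

A *program of width $R$* is an expression
$$g(x)=\alpha M_{1,x_1}\cdots M_{m,x_m}\beta,$$
where $\alpha$ is a row vector, $\beta$ is a column vector and the matrices are $R\times R$. On strings of length $n$, a multiplicity automaton with $R$ states is such a program. Fixing or negating variables does not increase the width, and subtracting a constant increases it by at most one.

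## 3 Learning Decision Trees with Rarely Repeated Leaves

In this section we prove theorem 2. We show how to pass from one point of a leaf to a subcube that contains the whole leaf and on which $f$ is constant. We then use these subcubes to travel through the tree. Flipping single bits to expose most of a term, and handling the rest with a universal set, is a technique of Blum and Rudich [BR95].

**Theorem 2:** *Decision trees with $s$ leaves in which no value labels more than $\mu$ leaves are exactly learnable from membership queries, given $\mu$, in deterministic time $2^{O(\mu)}s\cdot\mathrm{poly}(n)$.*

**Proof** Let $\Omega=\Omega_{3\mu}$. Call a subcube *monochromatic* if $f$ is constant on it, and *prime* if it is a maximal monochromatic subcube.

If $f$ equals $c$ on all of $K\circ\Omega$, then it equals $c$ on $K$. This is lemma 2.1 applied to the leaves with value $c$. So we can test whether a subcube is monochromatic. We can also extend a monochromatic subcube to a prime, by trying to free each variable once.

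*There are at most $2^\mu s$ primes.* This is a case of the known bound on prime implicants (see [SST08]), but we need a detail of the proof. Let $A$ be the set of leaves that meet a prime $P$.

- Suppose $P$ fixes $x_i$. No leaf of $A$ fixes $x_i$ the opposite way. Some leaf of $A$ fixes it the same way, since otherwise $x_i$ could be freed.
- Suppose $x_i$ is free in $P$ and some leaf of $A$ fixes it. Then $T_P$ queries $x_i$, so $A$ contains leaves that fix it both ways.

Thus $A$ determines $P$. Since $A$ is a set of leaves with a common value, the bound follows.

*From a point to its leaf.* Let $x$ lie in a leaf $\ell$ with value $c$. For $y\in\Omega$, let $K(x,y)$ be the subcube through $x$ whose free variables are those $i$ with $y_i=1$ and $f(x^{\oplus i})=c$. We claim that for some $y$ we have $K(x,y)\subseteq\ell$, and every prime containing $K(x,y)$ contains $\ell$.

Let $V$ be the set of variables fixed by $\ell$, and define three more sets.

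- $I$ consists of the $i\in V$ with $f(x^{\oplus i})=c$. These flips lead to distinct leaves other than $\ell$, so $|I|<\mu$.
- $B$ consists of the variables queried at nodes that have leaves with value $c$ below both children. Then $|B|<\mu$, and any two leaves with value $c$ fix some variable of $B$ in opposite ways.
- $E$ is formed by choosing one variable outside $V\cup B$ from each leaf with value $c$ that fixes such a variable. Then $|E|<\mu$.

Choose $y\in\Omega$ that is 0 on $I$ and 1 on $(B\setminus V)\cup E$. Then $K(x,y)\subseteq\ell$, and the variables of $(B\setminus V)\cup E$ are free in $K(x,y)$.

Let $P\supseteq K(x,y)$ be prime, and let $u\in P$ lie in the leaf $\ell'$. Flipping a variable of $E$ keeps $u$ in $P$, hence in a leaf with value $c$. It does not change the variables of $B$, so this leaf is still $\ell'$. Therefore $\ell'$ fixes no variable of $E$, and so it fixes none outside $V\cup B$. Every variable fixed by $P$ is fixed by some leaf that meets $P$, and $B\setminus V$ is free in $P$. Hence $P$ fixes only variables of $V$. Since $x\in P$, we have $\ell\subseteq P$ as claimed.

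*The algorithm.* To *process* a point $x$, extend each monochromatic $K(x,y)$, $y\in\Omega$, to a prime and add that prime to a list. Begin by processing the all zero point. Whenever a new prime $P$ is listed, process every neighbor of every point of $P\circ\Omega$. At the end, output the listed primes with their values.

We show by induction from the root that every node contains a processed point. Suppose that an internal node $v$ contains one, lying in the leaf $\ell$. Some listed prime $P$ contains $\ell$. The tree $T_P$ has at most $\mu$ leaves, so $\ell$ has codimension less than $\mu$ in $P$ and contains a point of $P\circ\Omega$. Flipping the variable queried at $v$ turns this into a processed point in the other child of $v$.

Every leaf is therefore contained in a listed prime, and the output is correct. Each of the at most $2^\mu s$ primes costs time $\mathrm{poly}(n,|\Omega|)$. ∎

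## 4 Learning Decision Trees with Unpredictable Leaves

We now turn to theorem 1. A single value may label most of the tree, so the test for monochromatic subcubes from section 3 is no longer valid. We will run the algorithm of fact 2.3, answer its equivalence queries with membership queries, and convert its last hypothesis into a tree.

**Theorem 1:** *There is a deterministic algorithm that is given $n$, $s$, $\eta>0$ and $0<\delta\le 1/2$, asks only membership queries, and runs in time $(ns)^{O(1)}(ns/\delta)^{O(1/\eta)}$. For every tree $T$ with at most $s$ leaves and $\eta$-unpredictable leaf values, with probability at least $1-\delta$ it outputs a decision tree that is equivalent to $T$ and has no more leaves than $T$.*

The proof occupies the rest of the section. Throughout, we set
$$t=\lceil\log s\rceil,\qquad r=1+\left\lceil\frac{\log(12ns^4/\delta)}{\eta}\right\rceil,\qquad L=3(r+t+2),$$
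$$D=L+2r,\qquad \theta=2^{-(r+t+1)},\qquad \Omega=\Omega_L.$$

### 4.1 Predicting a Function in Lexicographic Order

For a *base point* $z$, write $x<_z y$ if $x\oplus z$ precedes $y\oplus z$ lexicographically. The first point in this order is $z$. The next lemma rests on the familiar idea of completing a Hankel matrix without raising its rank.

**Lemma 4.1** *For $g:\{0,1\}^m\to\mathbb F$ and $z\in\{0,1\}^m$, one can define a prediction $\hat g_z(x)$ for each $x\ne z$, and a set $\Gamma_z(g)$, with the following properties.*

1. *$\hat g_z(x)$ depends only on $z$, $x$ and the values $g(y)$ for $y<_z x$.*
2. *$\Gamma_z(g)$ contains $z$ and every $x$ with $g(x)\neq\hat g_z(x)$.*
3. *If $g$ is given by a program of width $R$, then $|\Gamma_z(g)|\le 1+2mR^2$ and $\Gamma_z(g)$ can be computed in time $\mathrm{poly}(m,R)$. In the same time one can decide whether $g$ is constant, and find two points with different values if it is not.*

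**Proof** By negating variables we may assume that $z$ is the all zero point. Let $H_i$ be the matrix with entries $g(uy)$, where $u\in\{0,1\}^i$ indexes the rows and $y\in\{0,1\}^{m-i}$ indexes the columns, both in lexicographic order. Call a prefix $u$ *new* if its row is not in the span of the earlier rows. Define new suffixes in the same way using columns. Let $P_i$ and $Y_i$ be the sets of new prefixes and new suffixes of $H_i$, except that $P_0$ always consists of the empty string. Put
$$\Gamma_z(g)=\{z\}\cup\bigcup_{i=1}^m P_{i-1}\times\{0,1\}\times Y_i .$$

Fix $x\ne z$ and write $x=u_iy_i$ with $|u_i|=i$. The rows of $H_i$ up to $u_i$ and its columns up to $y_i$ form a matrix
$$\begin{pmatrix}A_i&b_i\\ c_i&g(x)\end{pmatrix},$$
in which $A_i$, $b_i$ and $c_i$ contain only values of $g$ at points before $x$. Let $i\ge1$ be least such that $c_i$ is in the row space of $A_i$. Such an $i$ exists because $c_m$ is the empty vector. Choose $\xi$ with $\xi A_i=c_i$ by a fixed rule, and define $\hat g_z(x)=\xi b_i$. This gives (1).

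By the minimality of $i$ we have $u_{i-1}\in P_{i-1}$. If $y_i$ is not new, then some $\zeta$ satisfies $A_i\zeta=b_i$ and $c_i\zeta=g(x)$, and so
$$g(x)=c_i\zeta=\xi A_i\zeta=\xi b_i=\hat g_z(x).$$
Thus a wrong prediction implies $y_i\in Y_i$, and hence $x\in\Gamma_z(g)$. This gives (2).

For (3), each $H_i$ has rank at most $R$, so $|P_i|,|Y_i|\le R$. Working backwards from $i=m$, compute a matrix $B_i$ whose columns are a basis for the span of the vectors $M_{i+1,x_{i+1}}\cdots M_{m,x_m}\beta$. The rows of $H_i$ satisfy the same linear relations as the vectors $\alpha M_{1,x_1}\cdots M_{i,x_i}B_i$. A prefix that is not new has no new extension. So we obtain $P_i$ by scanning $P_{i-1}\times\{0,1\}$ in order and keeping each row that is independent of those already kept. Likewise, a suffix that is not new has no new extension to the left, and the sets $Y_i$ are computed symmetrically.

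Finally, for the function $g-g(z)$, the set $P_m$ is empty if $g$ is constant. Otherwise it consists of the first point where $g$ differs from $g(z)$. ∎

**Definition 1** *A point $x$ is* $z$-surprising *for $g$ if $x=z$ or $g(x)\ne\hat g_z(x)$.*

Whether $x$ is $z$-surprising depends only on the values of $g$ up to and including $x$.

### 4.2 Locating the Nodes of the Tree

Fix a tree and a base point $z$. The *$z$-corner* of a leaf $\ell$ is $\ell\circ z$, which is the first point of $\ell$ in the order $<_z$. An edge of the tree is a *turn* if it gives its variable the value opposite to $z$.

Suppose that the path to a node $v$ has $k$ turns. For $0\le j\le k$, let $a_j$ be $z$ with the variables of the first $j$ turns flipped. The path of $a_j$ takes these $j$ turns and no others. Hence $a_j$ is the $z$-corner of its leaf.

**Definition 2** *A* $z$-anchor *of $v$ is a point $a_j$, with $\max(0,k-r)\le j<k$, that is $z$-surprising for the function computed by the tree. If $k=0$, the $z$-anchor of $v$ is $a_0=z$.*

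**Lemma 4.2** *In a tree with $\eta$-unpredictable values, a fixed node has no $z$-anchor with probability at most $2^{-\eta r}$.*

**Proof** If $k\le r$, then $a_0$ is an anchor. Otherwise the points $a_{k-r}<_z\cdots<_z a_{k-1}$ are the first points of $r$ distinct leaves $\ell_{k-r},\ldots,\ell_{k-1}$. Condition on the values of all other leaves, and reveal these $r$ values in order. No point before $a_j$ lies in $\ell_j,\ldots,\ell_{k-1}$. So the prediction at $a_j$ is determined before the value of $\ell_j$ is revealed, and it is correct with conditional probability at most $2^{-\eta}$. ∎

Let $\mathbf 0$ and $\mathbf 1$ be the all zero and all one points.

**Lemma 4.3** *If $b^0$ is a $\mathbf 0$-anchor of $v$ and $b^1$ is a $\mathbf 1$-anchor of $v$, then $b^0\le b^1$, and $v$ is a subcube of codimension at most $2r$ in $[b^0,b^1]$.*

**Proof** The ones of $b^0$ are all but at most $r$ of the variables that $v$ fixes to 1. The zeros of $b^1$ are all but at most $r$ of the variables that $v$ fixes to 0. ∎

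### 4.3 Exploring a Subcube

We next show how to list the nodes near the top of $T_K$, for a given subcube $K$. For a set $S$ of variables that are free in $K$, define
$$\partial_Sf(x)=\sum_{S'\subseteq S}(-1)^{|S'|}f(x^{\oplus S'}).$$
For a node $v$ of $T_K$, let $S_v$ be the set of variables queried above $v$ in $T_K$.

**Definition 3** *The set $S$ is* active *in $K$ if $\partial_Sf(K\circ y)\neq0$ for at least a $\theta$ fraction of $y\in\Omega$. A node of a tree is* large *if at least $r$ leaves lie below it, and* small *otherwise. The subcube $K$ is* transparent *if $S_v$ is active for every large node $v$ of $T_K$ other than the root.*

Since $r\ge2$, every leaf is small. The procedure in Figure 1 grows active sets one variable at a time, in the spirit of the search for large Fourier coefficients in [KM93].

> **EXPLORE$(K)$**
>
> (1) Set $\mathcal S_0=\{\emptyset\}$. For $j=1,\ldots,D$, let $\mathcal S_j$ consist of the active sets obtained by adding one variable to a member of $\mathcal S_{j-1}$.
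>
> (2) Output every subcube $U$ of $K$ obtained by fixing, in any way, the variables of some $S\in\bigcup_j\mathcal S_j$ and at most one further variable.
>
> (3) For each $U$ from step 2, let $J_U$ be the set of variables $i$ free in $U$ such that $f(U\circ y)\ne f((U\circ y)^{\oplus i})$ for some $y\in\Omega$. If $|J_U|<r$, also output every subcube of $U$ obtained by fixing some of the variables in $J_U$.

Figure 1: Listing the top of a restricted tree.

**Lemma 4.4** *Let $K$ be a subcube.*

1. *For every choice of leaf values, EXPLORE$(K)$ runs in time $2^{O(r+t)}\mathrm{poly}(n)$.*
2. *If $K$ is fixed before the values are drawn, it fails to be transparent with probability at most $s2^{-\eta r}$.*
3. *Suppose that $K$ is transparent. Let $v$ be the root of $T_K$, or a child of a large node of depth at most $D$ in $T_K$. Then $v$ is output. If $v$ is small, so is every subcube of $v$ obtained by fixing variables on which $f|_v$ depends.*

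**Proof** (1) On $K$, the function $f$ is a linear combination of the indicators $1_\ell$ of the leaves of $T_K$. We have $\partial_S1_\ell=0$ on $K$ unless $S\subseteq S_\ell$. When $S\subseteq S_\ell$, the value $\partial_S1_\ell(K\circ y)$ is nonzero only for $y$ in a subcube of codimension $|S_\ell|-|S|$.

If $S$ is active, then for some leaf $\ell$ with $S\subseteq S_\ell$ this subcube holds at least a $\theta/s\ge2^{-(r+2t+1)}$ fraction of $\Omega$. Since $r+2t+3\le L$, a subcube of codimension at least $r+2t+3$ holds at most a $2^{-(r+2t+2)}$ fraction. Hence $|S_\ell|\le|S|+r+2t+2$. It follows that there are at most $s2^{D+r+2t+2}$ active sets of size at most $D$. Testing one set takes at most $2^D|\Omega|$ queries, and step 3 outputs at most $3^r$ subcubes for each $U$.

(2) Let $v$ be a large node of $T_K$, and let $\ell_1,\ldots,\ell_r$ be the $r$ shallowest leaves below it, in order of depth. By lemma 2.1, the first $r-1$ of them miss at least a $2^{-(r-1)}$ fraction of $v$. At most $s$ leaves cover this part. So $\ell_r$, and hence every $\ell_j$, has codimension at most $r-1+t$ in $v$. Each multiset
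$$Z_j=\{y\in\Omega: v\circ y\in\ell_j\}$$
therefore holds at least a $2\theta$ fraction of $\Omega$.

Exactly one of the points in the sum $\partial_{S_v}f(K\circ y)$ lies in $v$. Thus
$$\partial_{S_v}f(K\circ y)=\pm\big(f(v\circ y)-G(y)\big),$$
where $G$ is determined by the values of the leaves outside $v$. Condition on those values. For each $j$, at most one field element equals $G(y)$ on more than half of $Z_j$. Unless this element exists and is the value of $\ell_j$, the set $S_v$ is active. So $S_v$ is inactive only if $r$ leaves all take prescribed values, which has probability at most $2^{-\eta r}$. There are fewer than $s$ large nodes.

(3) The ancestors of a large node are large. So $S_u\in\mathcal S_j$ for every large node $u$ of depth $j\le D$, and step 2 outputs $v$. If $v$ is small, then $f|_v$ depends on fewer than $r$ variables. Every assignment to them occurs in $\Omega$, so $J_v$ is exactly the set of these variables, and step 3 outputs the required subcubes. ∎

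### 4.4 Simulating Equivalence Queries

For a string $w$ of length at most $n$, let $Q_w$ be the subcube of points with prefix $w$, and write $g_w(y)=g(wy)$. Let $T_w$ be $T_{Q_w}$ regarded as a tree on the remaining variables, so that $T_w$ computes $f_w$. Let $w'$ be $w$ with its last bit flipped. For the empty string $\varepsilon$, put $\varepsilon'=\varepsilon$. Given a program $h$, define
$$\mathcal K(h,w)=\big\{\,\{w'\}\times[b^0,b^1]\;:\;b^0\in\Gamma_{\mathbf 0}(h_w),\ b^1\in\Gamma_{\mathbf 1}(h_w),\ b^0\le b^1\big\}.$$
The reason for the flip is that $h$ will be correct on $Q_w$ and wrong somewhere on $Q_{w'}$. We locate a node on the correct side and carry it across. The simulation is given in Figure 2.

> **TEST$(h)$**
>
> (1) Compare $h(z)$ with $f(z)$ for every $z\in\Omega$.
>
> (2) For every $z\in\Omega$, every $a\in\Gamma_z(h)$, every nonempty prefix $w$ of $a$, and every $K\in\mathcal K(h,w)$, run EXPLORE$(K)$.
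>
> (3) For every subcube $U$ output in step 2: if $h$ is constant on $U$, compare $h$ with $f$ at one point of $U$. Otherwise compare them at two points of $U$ where $h$ takes different values.
>
> (4) Return a point at which $h$ and $f$ were seen to differ. If there is none, answer Yes.

Figure 2: Answering an equivalence query with membership queries.

The hypotheses depend on the leaf values, so we cannot apply lemmas 4.2 and 4.4(2) directly to the subcubes that the algorithm examines. We will apply them to a family that depends only on the unlabeled tree, and then show that the algorithm always examines a suitable member of this family. First we choose a base point.

**Lemma 4.5** *There is a $z^*\in\Omega$, depending only on the unlabeled tree $T$, for which every $L$ consecutive edges of a root-to-leaf path include more than $r$ turns.*

**Proof** Fix $L$ consecutive edges, and let $N$ be the number of turns among them for a random $z\in\Omega$. Each pattern of turns has probability at most $2\cdot2^{-L}$, so
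$$\Pr[N\le r]\le 2^r\,\mathbf E[2^{-N}]\le2^{r+1}(3/4)^L<2^{-t-1}\le\frac1{2s}.$$
The edges are determined by their lowest node, so there are fewer than $2s$ choices for them. ∎

Let $W$ be the set of all prefixes, including $\varepsilon$, of the $z^*$-corners of the leaves of $T$. Then $|W|\le2ns$.

**Definition 4** *The leaf values are* good *if the following hold.*

- (G1) *Every leaf of $T$ has a $z^*$-anchor.*
- (G2) *For every $w\in W$, every node of $T_w$ has a $\mathbf 0$-anchor and a $\mathbf 1$-anchor.*
- (G3) *The subcube $\{w'\}\times[b^0,b^1]$ is transparent whenever $w\in W$, $b^0$ is the $\mathbf 0$-corner of a leaf of $T_w$, $b^1$ is the $\mathbf 1$-corner of a leaf of $T_w$, and $b^0\le b^1$.*

All the nodes and subcubes named here are fixed before the values are drawn. By lemmas 4.2 and 4.4(2), the values fail to be good with probability at most
$$(s+8ns^2+2ns^4)\,2^{-\eta r}\le\delta .$$

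**Lemma 4.6** *If the values are good, then TEST$(h)$ returns a counterexample for every program $h\ne f$.*

**Proof** Write $z=z^*$, and let $x$ be the first point in the order $<_z$ with $h(x)\ne f(x)$. If $x=z$, step 1 finds it. Assume that $x\ne z$.

Let $\ell$ be the leaf of $x$, let $k$ be the number of turns on its path, and let $a=a_j$ be a $z$-anchor of $\ell$, which exists by (G1). Let $v$ be the node at which turn $j+1$ begins, or let $v=\ell$ if $k=0$. Both $a$ and $x$ lie in $v$. The path from $v$ to $\ell$ has at most $r$ turns, so by lemma 4.5 it has fewer than $L$ edges.

The point $x$ differs from $z$ wherever $a$ does, and in at least one more position. So the first position $m$ where $a$ and $x$ differ is one where $a$ agrees with $z$ and $x$ does not. Let $w\in W$ be the prefix of $a$ of length $m$. Then $x\in Q_{w'}$, and every point of $Q_w$, including $a$, precedes $x$. This has two consequences.

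- The functions $h$ and $f$ agree up to and including $a$. So $a$ is also $z$-surprising for $h$, and $a\in\Gamma_z(h)$.
- We have $h_w=f_w$.

Since $a\in v\cap Q_w$, the conditions that $v$ places on the last $n-m$ variables define a node $u$ of $T_w$. By (G2), $u$ has a $\mathbf 0$-anchor $b^0$ and a $\mathbf 1$-anchor $b^1$. They are surprising for $f_w=h_w$, so the subcube
$$K=\{w'\}\times[b^0,b^1]$$
belongs to $\mathcal K(h,w)$ and is explored in step 2. Anchors are corners of leaves, so $K$ is transparent by (G3).

The last $n-m$ bits of $x$ lie in $u$, so $x\in K$. By lemma 4.3, at most $2r$ of the variables fixed by $v$ are free in $K$. The leaf $\ell$ fixes fewer than $L$ more. Hence $x$ reaches a leaf of depth at most $D$ in $T_K$.

Take the first small node on the path of $x$ in $T_K$, and fix as in $x$ all the variables on which $f$ depends within that node. By lemma 4.4(3), the resulting subcube $U$ is output. The function $f$ is constant on $U$, and $U$ contains the point $x$ where $h\ne f$. If $h$ is constant on $U$, every point of $U$ is a counterexample. Otherwise at least one of the two points compared in step 3 is a counterexample. ∎

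Extend $f$ by zero to strings of length other than $n$. Its Hankel matrix has at most $n+1$ nonzero blocks, one for each prefix length, and each leaf contributes a matrix of rank at most one to each block. So the rank is at most $(n+1)s$.

We run the algorithm of fact 2.3 on this function. We answer each equivalence query by applying TEST to the restriction of the hypothesis to $\{0,1\}^n$, and we stop at the first Yes. If the values are good, lemma 4.6 shows that we now hold a program $h$ equal to $f$.

### 4.5 Recovering a Tree

Let $\mathcal N$ be the set of all subcubes output by EXPLORE$(K)$ for $K\in\mathcal K(h,\varepsilon)$.

**Lemma 4.7** *If the values are good and $h=f$, then some decision tree for $f$ has all its nodes in $\mathcal N$ and has no more leaves than $T$.*

**Proof** Let $v$ be a large node of $T$. By (G2), (G3) and lemma 4.3, it has codimension at most $2r$ in some transparent $K\in\mathcal K(h,\varepsilon)$. Every variable fixed by $K$ is queried above $v$ in $T$. So $v$ is a node of $T_K$ of depth at most $2r$, with the same subtree as in $T$, and lemma 4.4(3) applies to both its children. That lemma also applies to the root of $T$, with $K=[\mathbf 0,\mathbf 1]$.

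Hence $\mathcal N$ contains every large node of $T$ and every maximal small node. For each maximal small node $u$, it also contains every subcube of $u$ obtained by fixing variables on which $f|_u$ depends. In the subtree at $u$, remove each query to any other variable and keep its 0-branch. This does not change the function or add leaves, and all nodes of the resulting tree are in $\mathcal N$. ∎

A smallest tree for $h$ with all its nodes in $\mathcal N$ is found by dynamic programming in order of increasing dimension. The cost of $U\in\mathcal N$ is 1 if $h$ is constant on $U$. Otherwise it is the least sum of the costs of the two halves of $U$, over the variables for which both halves are in $\mathcal N$, and it is infinite if there is no such variable. We output the tree found for the whole cube, or report failure if its cost is infinite.

### 4.6 Algorithm Complexity

Whatever the leaf values are, every point returned by TEST is a true counterexample of length $n$. So the algorithm of fact 2.3 takes $\mathrm{poly}(n,s)$ steps, and its hypotheses have width at most $(n+1)s$.

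By lemma 4.1, each call to TEST, and the construction of $\mathcal N$, makes at most $|\Omega|\,\mathrm{poly}(n,s)$ calls to EXPLORE. By lemma 4.4(1), the total time is
$$2^{O(r+t)}\,\mathrm{poly}(n,s)=(ns)^{O(1)}(ns/\delta)^{O(1/\eta)}.$$
The output is as required whenever the values are good, which happens with probability at least $1-\delta$. This proves theorem 1. ∎

## 5 Lower Bounds

Both lower bounds come from hiding a copy of the first example of the introduction inside a larger tree.

**Theorem 3:** *Consider randomized algorithms that ask only membership queries and succeed with probability at least $1/2$. In the setting of theorem 2 they need $\Omega(2^\mu(s-\mu))$ queries. In the setting of theorem 1, for each fixed $\eta$, they need $\Omega((s/\log s)^{1+1/\eta})$ queries.*

**Proof** We use a standard argument [A88]. Suppose that $N$ functions differ from one common function on nonempty, pairwise disjoint sets. Run a deterministic algorithm with at most $q$ queries on the common function. All but at most $q$ of the $N$ functions would give the same answers, so the algorithm identifies at most $q+1$ of them. By averaging, a randomized algorithm identifies a uniformly chosen one with probability at most $(q+1)/N$.

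A *lock* with key $\kappa\in\{0,1\}^k$ is a tree that reads $k$ designated variables in order and stops at the first disagreement with $\kappa$. It has $k$ *exits* and one *end* leaf. Below, the designated variables are used only in locks.

For the first bound, fix a tree with $s-\mu$ leaves and give them the values $1,\ldots,s-\mu$. Replace one leaf by a lock with $k=\mu$, whose exits keep the value of that leaf and whose end has value 0. The new tree has $s$ leaves, and no value occurs more than $\mu$ times. The choices of leaf and key give $N=2^\mu(s-\mu)$ functions of the kind above.

For the second bound, let $p=2^{-\eta}$. Draw the leaf values independently from a distribution that gives probability $p$ to the value 0 and at most $p$ to every other value. Boolean values suffice when $\eta\le1$. Put
$$M=\left\lceil \frac{3}{p^{k}(1-p)}\right\rceil,$$
where $k$ is the largest integer for which $M(k+2)\le s$. Fix a tree with $2M$ leaves, which we call slots. Fill the slots, in uniformly random order, with $M$ single leaves and $M$ locks that have independent uniform keys in $\{0,1\}^k$. The result has $M(k+2)$ leaves.

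Call a lock *silent* if all its exits have value 0 and its end does not. No lock is silent with probability $(1-p^k(1-p))^M\le e^{-3}<0.05$. For large $s$, at least $pM/2$ single leaves have value 0 with probability at least $0.95$. So with probability at least $0.9$ there is a silent lock and there are this many zero leaves.

Condition on such values and select one silent lock. Condition also on the keys of all other locks, and on the slots of everything except the selected lock and the single leaves with value 0. The slot and key of the selected lock remain uniform. The target is therefore uniform among $N\ge pM2^{k-1}$ functions of the kind above.

An algorithm that succeeds with probability $1/2$ for every unlabeled tree thus has $q+1\ge0.4\,pM2^{k-1}$. For fixed $\eta$ we have $M=\Theta(s/\log s)$ and $2^k=\Theta(M^{1/\eta})$, which gives the bound. ∎

## 6 Open Problems

Three questions remain.

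1. Can the number of queries in theorem 1 be brought down to $s^{1+1/\eta+o(1)}\mathrm{poly}(n)$, matching theorem 3?

2. In the setting of theorem 2, can the learner output a decision tree in time $2^{O(\mu)}\mathrm{poly}(n,s)$?

3. Do membership queries suffice, in polynomial time, for every partition of the cube into $s$ subcubes with unpredictable boolean values, when the partition need not come from a tree?
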